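# What Traced and Linear Semantics See of an Open Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Open games are specified by string diagrams, and a standard way to compute with a string diagram is to apply a strong symmetric monoidal functor. We determine how much of a game with pure strategies survives this operation, for two kinds of target. Functors from open games to traced categories forget best responses, and can retain exactly the underlying family of lenses. In particular, open games have no such embedding in a compact closed category.

We then evaluate diagrams of finite utility-maximising games in modules over a commutative ring, requiring only that the value of a closed diagram be an isomorphism invariant of its best response graph. Over a field this value depends only on the number of strategy profiles. Over no ring does it determine whether a pure Nash equilibrium exists. Call two games stably separated if their values remain distinct when any third game is played alongside. Some evaluation stably separates two games exactly when their best response graphs have different multisets of out-degrees. If the modules must be finitely generated, this happens exactly when the numbers of strategy profiles differ.

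## 1 Introduction

A compositional description of a system invites a compositional calculation. One interprets each component as a relation or a tensor, and combines the interpretations along the wires. Parity games, for example, have a semantics of this kind in compact closed categories [14]. The open games of Ghani, Hedges, Winschel and Zahn [6] give strategic games a language of string diagrams. Their paper suggests both a more symmetrical theory based on the geometry of interaction and the functorial combination of numerical methods. This raises a question that comes before either project: *which features of a game can such a functor see?*

The difficulty is visible with one player. Suppose that her payoff depends on her move and on a *forecast* of it, and that she is heavily punished when the two differ. If the forecast comes from outside, she obeys it, and her other preferences leave no mark on her best responses. If the forecast is a copy of her own move, she is never punished, and those preferences decide everything. The two situations differ only in how one wire is connected.

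We develop this observation into classifications. Traced semantics of open games see exactly play and coplay (Theorem 1). Invariant linear semantics of finite diagrams see preferences only through nilpotent elements of the ground ring (Theorem 2). Up to playing an independent game alongside, what the nilpotents record is exactly the *ties*: how many strategy profiles have one best response, how many have two, and so on (Theorem 3). In the same sense, semantics with finitely generated modules see only the number of profiles (Theorem 4). The linear results do not require any equation between open diagrams to be respected.

There are two main lines of earlier work. The first concerns the categorical structure of open games. Hedges proposed passing to a compact closed category in [7], and constructed one in [8] by changing the base category and the contexts. Monoidal functors *into* open games are constructed in [2, 4]. Our results concern functors in the other direction. They show, for instance, that the original open games cannot be carried into the category of [8], or any other compact closed category, with their best responses intact.

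The second line characterises the graph parameters computed by tensor networks. We take from Draisma, Gijswijt, Lovász, Regts and Schrijver [5] the device of antisymmetrising over wires. To get from the resulting identities to a classification we adapt Kilian's randomisation of group products [11]. Perfect groups then play a part reminiscent of Barrington's theorem [1].

Section 2 recalls open games and their diagrams, and Section 3 treats feedback. Section 4 introduces linear semantics and states the remaining theorems. Section 5 proves nilpotence, Sections 6 and 7 give the two halves of the classification by ties, and Section 8 treats finitely generated modules. Section 9 concludes.

## 2 Open games and their diagrams

We begin with the definitions of [6]. A *lens* $(X,S)\to(Y,R)$ consists of a play function $P:X\to Y$ and a coplay function $C:X\times R\to S$. Following it by a lens $(P',C')$ gives the play function $P'\circ P$ and the coplay function $(x,u)\mapsto C(x,C'(P(x),u))$. The monoidal product is componentwise, with unit $I=(1,1)$. A *continuation* $k:Y\to R$ is the same as a lens $(Y,R)\to I$.

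**Definition 1.** An *open game* $\mathcal G:(X,S)\to(Y,R)$ consists of

- a set $\Sigma$ of strategy profiles;
- a lens $\mathcal G_\sigma=(P_\sigma,C_\sigma):(X,S)\to(Y,R)$ for each $\sigma\in\Sigma$;
- a best response relation $\mathbf B(x,k)\subseteq\Sigma\times\Sigma$ for each *context* $x\in X$, $k:Y\to R$.

In both $\mathcal H\circ\mathcal G$ and $\mathcal G\otimes\mathcal H$ the profiles are pairs $(\sigma,\tau)$, and the lenses are respectively composed or tensored. A best response to $(\sigma,\tau)$ is a pair of best responses in local contexts. For $\mathcal H\circ\mathcal G$ in the context $(x,k)$ these are
$$(x,\;k\circ\mathcal H_\tau)\qquad\text{and}\qquad(P_\sigma(x),\;k).$$
For $\mathcal G\otimes\mathcal H$ in the context $((x_1,x_2),k)$ they are
$$(x_1,\;y\mapsto \mathrm{pr}_1k(y,P_\tau(x_2)))\qquad\text{and}\qquad(x_2,\;y\mapsto \mathrm{pr}_2k(P_\sigma(x_1),y)).$$
Up to bijections of profiles that preserve lenses and best responses, open games are the morphisms of a symmetric monoidal category $\mathbf{Game}$.

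A lens is regarded as an open game with one profile, which is always a best response to itself. This includes functions, lifted covariantly or contravariantly, and the *counit* $\varepsilon_X:(X,X)\to I$ given by the identity continuation. These generate all lenses: copy the input, apply $P$ to one copy, and pass the other through a counit to $C$.

For $U\subseteq\mathbb R$, the *decision* $\mathcal D_{X,Y,U}:(X,1)\to(Y,U)$ has as profiles the functions $\sigma:X\to Y$, with $P_\sigma=\sigma$. Here $(\sigma,\sigma')\in\mathbf B(x,k)$ iff $\sigma'(x)\in\arg\max k$. This is the decision of [6] composed with the contravariant inclusion of $U$. We write $\mathbf{Game}_{\max}$ for the symmetric monoidal subcategory generated by decisions, functions and counits.

**Definition 2.** $\mathbf{Diag}$ is the free symmetric strict monoidal category with wire types $X^+$ and $X^-$, for nonempty finite sets $X$, and the following nodes:

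- for each function $\prod_iX_i\to\prod_jY_j$, a node $\bigotimes_iX_i^+\to\bigotimes_jY_j^+$ and a node $\bigotimes_jY_j^-\to\bigotimes_iX_i^-$;
- counits $X^+\otimes X^-\to I$;
- decisions $X^+\to Y^+\otimes U^-$, where $U\subset\mathbb R$.

Interpreting $X^+$ as $(X,1)$ and $X^-$ as $(1,X)$, each diagram denotes an open game. A *closed* diagram $I\to I$ has only one context, so it denotes a set with a relation.

Given a strategy $\sigma_i:X_i\to Y_i$ for each decision $i$, a closed diagram can be run as a circuit. The forward wires are evaluated from left to right, and then the backward wires from right to left. Let $x_i$ be the value observed by decision $i$. Let $k_i(y)$ be the utility returned to it when its move is overridden by $y$ and all other decisions follow their strategies.

**Lemma 1.** *In a closed diagram the set of best responses to $\sigma$ is $\prod_iB_i(\sigma)$, where*
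$$B_i(\sigma)=\{\sigma_i':\sigma_i'(x_i)\in\arg\max k_i\}.$$
*The set $B_i(\sigma)$ is nonempty and independent of $\sigma_i$.*

*Proof.* We prove the formula for any diagram in any context $(x,k)$, running the circuit with $x$ attached on the left and $k$ on the right. It holds for nodes and symmetries by definition. It is preserved by $\circ$ and $\otimes$, because the local context of each component consists of the input that the rest of the circuit supplies and the function by which the rest of the circuit answers its output. Finally, the move sets are finite and nonempty, and computing $x_i$ or $k_i$ does not use $\sigma_i$. ∎

A *graph* $G$ will mean a nonempty finite set $V$ with a nonempty set $G(v)\subseteq V$ of successors for each $v\in V$. The *degree* of $v$ is $|G(v)|$. The product is given by $(G\times H)(v,w)=G(v)\times H(w)$. Closed diagrams thus denote graphs, their juxtaposition denotes the product, and the loops are the pure Nash equilibria. We call a graph *playable* if it is isomorphic to one denoted by a closed diagram.

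**Definition 3.** A *network* is a finite family of *players*, each with a nonempty finite move set $Y_i$ and a *rule* $b_i$. The rule assigns a nonempty subset of $Y_i$ to each $v\in V=\prod_iY_i$. The graph of the network is $v\mapsto\prod_ib_i(v)$. The network is *proper* if no $b_i(v)$ depends on $v_i$.

By Lemma 1 every playable graph is isomorphic to the graph of a proper network. Conversely, the graph of a proper network is playable. Take one decision without observations for each player, and return to player $i$, through a function and a counit, the payoff $1$ if $v_i\in b_i(v)$ and $0$ otherwise.

We write $K_n$ for the complete graph on $n$ vertices, including loops, and $L_n$ for $n$ isolated loops. Two examples from [6] will recur, both on $\{0,1\}^2$. Matching pennies has the graph $\mathrm{MP}:(x,y)\mapsto(y,1-x)$, a directed 4-cycle. Meeting in New York has the graph $\mathrm{NY}:(x,y)\mapsto(y,x)$, with two loops and a 2-cycle.

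## 3 Feedback

From now on *functor* means strong symmetric monoidal functor. We first look at the simplest target, the category $\mathbf{Rel}$ of relations with the cartesian product of sets.

**Proposition 1.** *No functor $\mathbf{Diag}\to\mathbf{Rel}$ is nonempty on exactly those closed diagrams that have a pure Nash equilibrium.*

*Proof.* The value of a closed diagram is nonempty iff its wires can be labelled so as to satisfy the relation at every node. Consider one player who plays rock–paper–scissors against a copy of her own move. Every move is an equilibrium, so this diagram has a labelling. Take two identically labelled instances and exchange the destinations of the copied moves. The labelling remains valid. The new diagram is ordinary rock–paper–scissors, which has no pure equilibrium. ∎

For functors defined on open games themselves, we can treat every traced symmetric monoidal category [10], and hence every compact closed category. Write $\mathcal G^\top$ for $\mathcal G$ with every best response relation replaced by $\Sigma\times\Sigma$. Then $\mathcal G^\top=\mathcal H^\top$ says that the two families of lenses agree up to a bijection of profiles.

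**Theorem 1.** *Let $\mathbf C$ be $\mathbf{Game}$ or $\mathbf{Game}_{\max}$, and let $\mathcal G,\mathcal H$ be parallel morphisms of $\mathbf C$. Then $F(\mathcal G)=F(\mathcal H)$ for every functor $F$ from $\mathbf C$ to a traced category iff $\mathcal G^\top=\mathcal H^\top$.*

*Proof.* For $f:Q\to M\otimes W$ and $g:M\otimes W\to Q'$, put
$$\operatorname{cut}(f,g)=(g\otimes\mathrm{id}_W)\circ(\mathrm{id}_M\otimes s_{W,W})\circ(f\otimes\mathrm{id}_W),$$
where $s$ is the symmetry. In a traced category, naturality, superposing and yanking give $\mathrm{Tr}^W\operatorname{cut}(f,g)=g\circ f$. Therefore
$$\operatorname{cut}(f,g)=\operatorname{cut}(f',g')\quad\Longrightarrow\quad F(g\circ f)=F(g'\circ f').\tag{1}$$
We use this to show that $F(\mathcal G)=F(\mathcal G^\top)$.

Suppose first that $\mathbf C=\mathbf{Game}_{\max}$. Let $f:(X,1)\to(Y,\mathbb R)\otimes(Y,1)$ be the decision $\mathcal D=\mathcal D_{X,Y,\mathbb R}$ followed by copying the move. For $t\in\{0,1\}$, let $g_t$ be the lens into $(Y,\mathbb R)$ with play function $(y,z)\mapsto y$ and coplay function
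$$\varphi_t(y,z,u)=\begin{cases}t\arctan u&\text{if }y=z,\\-2&\text{otherwise.}\end{cases}$$
Then $g_1\circ f=\mathcal D$ and $g_0\circ f=\mathcal D^\top$.

The games $\operatorname{cut}(f,g_t)$ have the same play functions and trivial coplay. In a context $((x,z),k)$ their decision faces the continuation $y\mapsto\varphi_t(y,z,k(y,y))$, whose unique maximiser is $z$ for either $t$. So the cuts are equal, and (1) gives $F(\mathcal D)=F(\mathcal D^\top)$. The operation $(-)^\top$ preserves $\circ$ and $\otimes$ and fixes lenses, so the claim follows for all of $\mathbf{Game}_{\max}$.

Now let $\mathbf C=\mathbf{Game}$ and $\mathcal G:(X,S)\to(Y,R)$. If $Y$ is empty, then $X$ or $\Sigma$ is empty and $\mathcal G=\mathcal G^\top$. Otherwise write $2=\{0,1\}$ and define $\mathcal G^\sharp:(X,S)\to(Y\times2,R\times2)$ as follows. It has the profiles of $\mathcal G$, it plays $(P_\sigma(x),0)$, and its coplay is $C_\sigma$ with the extra bit ignored. Its best response relation at $(x,k)$ is
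$$\mathbf B_{\mathcal G}(x,\;y\mapsto\mathrm{pr}_1k(y,0))$$
if $\mathrm{pr}_2k(y,b)=b$ for all $y$ and $b$, and is $\Sigma\times\Sigma$ otherwise.

With $g=\mathrm{id}_{(Y,R)}\otimes\varepsilon_2$ we have $g\circ\mathcal G^\sharp=\mathcal G$. Cut the forward wire $W=(2,1)$. In a context $((x,c),k)$ of the cut, $\mathcal G^\sharp$ faces the continuation $(y,b)\mapsto(k(y,b),c)$, so its best response relation is total. Hence $\mathcal G$ and $\mathcal G^\top$ give the same cut, and (1) applies.

For the converse, let $\mathbf K$ have the objects of $\mathbf{Rel}\times\mathbf{Rel}$. Its morphisms are set-indexed families of morphisms of $\mathbf{Rel}\times\mathbf{Rel}$, up to bijection of the index sets. Families are composed and tensored over the product of their index sets. The units and counits of $\mathbf{Rel}\times\mathbf{Rel}$, taken as singleton families, make $\mathbf K$ compact closed, as in [8, Proposition 1].

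Send $(X,S)$ to $(X,X\times S)$, and send a lens to the pair consisting of the graph of $P$ and the relation
$$\{((x,s),(y,u)):y=P(x),\ s=C(x,u)\}.$$
This respects the symmetric monoidal structure, and the pair determines the lens. Applied to each profile, it gives a functor $\mathbf C\to\mathbf K$ that identifies $\mathcal G$ and $\mathcal H$ only when $\mathcal G^\top=\mathcal H^\top$. ∎

It is observed in [6] that the counit has no matching unit. Theorem 1 says that duals cannot be adjoined either, unless every player is identified with one who is indifferent to everything.

*Relationship with combs:* Implication (1) is a form of generalised yanking. For compact closed categories it corresponds to the observation of Hefford and Comfort [9, Proposition 1] that a comb is determined by its value on the symmetry. The forecast construction shows how far open games are from having this property.

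## 4 Linear semantics

A method for solving games need not be a functor on $\mathbf{Game}$. It may treat two diagrams for the same open game differently, provided that its answers on closed games are meaningful. We therefore work with $\mathbf{Diag}$ from here on.

**Definition 4.** A *linear semantics* over a commutative ring $A$ is a functor $F:\mathbf{Diag}\to(\mathbf{Mod}_A,\otimes_A)$. It assigns an element of $A$ to each closed diagram. It is *invariant* if closed diagrams that denote isomorphic graphs receive the same value.

A linear semantics is an arbitrary choice of a module for each wire type and a linear map for each node. The modules need not be free or finitely generated, and $F(X^-)$ need not be dual to $F(X^+)$. Ordinary tensor networks are the case of finite-dimensional vector spaces.

Invariance says that equality of scalars in $\mathbf{Game}$ is respected. It holds automatically if $F$ computes, say, the number of equilibria or of best response cycles. For invariant $F$ and playable $G$ we may write $F(G)$, and then $F(G\times H)=F(G)F(H)$.

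**Definition 5.** An invariant linear semantics $F$ *stably separates* playable graphs $G$ and $H$ if $F(G\times Z)\neq F(H\times Z)$ for every playable $Z$.

If all values of $F$ are cancellable in $A$, this just means $F(G)\neq F(H)$.

**Theorem 2.** *Let $F$ be an invariant linear semantics over a commutative ring.*

1. *If $G$ and $H$ are playable and have equally many vertices, then $F(G)-F(H)$ is nilpotent.*
2. *$F(\mathrm{MP}^n)=F(\mathrm{NY}^n)$ for all sufficiently large $n$.*

Over a field, then, only the number of profiles is visible. No linear semantics counts equilibria in a nonzero ring, since the prisoner's dilemma and matching pennies both have four profiles and their counts differ by $1$. By the second part, existence of an equilibrium cannot be read off the value of an invariant semantics in any way: $\mathrm{NY}^n$ has $2^n$ equilibria and $\mathrm{MP}^n$ has none.

**Theorem 3.** *Two playable graphs are stably separated by some invariant linear semantics, over some commutative ring, iff their multisets of degrees differ.*

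**Theorem 4.** *Two playable graphs are stably separated by some invariant linear semantics with $F(2^+)$ finitely generated iff their numbers of vertices differ. In that case modules of rank one suffice for all wires.*

## 5 Forecasts and nilpotence

In this section and the next, $F$ is a fixed invariant linear semantics over $A$. For a function $\Phi$ on $\{0,1\}^m$ with values in a ring, write
$$\partial_t\Phi(t)=\sum_{t\in\{0,1\}^m}(-1)^{t_1+\dots+t_m}\Phi(t).$$
Up to sign, this is the coefficient of $t_1\cdots t_m$ in the multilinear polynomial representing $\Phi$.

**Lemma 2.** *Let $\psi:I\to W^{\otimes m}\otimes M$ and $e_t:W^{\otimes m}\otimes M\to I$, for $t\in\{0,1\}^m$, be diagrams. For $\pi\in S_m$, let $d(t,\pi)$ be their composite with the $\pi(i)$th $W$-wire of $\psi$ delivered to position $i$ of $e_t$. Suppose that*

1. *$F(\psi)(1)$ is a sum of tensors $a_{j_1}\otimes\dots\otimes a_{j_m}\otimes c$, where the $a_j$ come from a fixed list of fewer than $m$ elements of $F(W)$;*
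2. *whenever $\pi(i)\ne i$, the graph denoted by $d(t,\pi)$ is independent of $t_i$.*

*Then $\partial_tF(d(t,\mathrm{id}))=0$.*

*Proof.* Each tensor in the first hypothesis has a repeated factor, so it is killed by antisymmetrisation. Hence
$$\sum_{\pi\in S_m}\operatorname{sgn}(\pi)F(d(t,\pi))=0$$
for every $t$. Apply $\partial_t$. By invariance and the second hypothesis, every term with $\pi\ne\mathrm{id}$ vanishes. ∎

The displayed identity is the one used in [5]. The role of forecasts is to arrange the second hypothesis.

**Lemma 3.** *For each nonempty finite set $Y$ there is an integer $\delta(Y)\geq0$ with the following property. In a proper network, select $m>\delta(Y)$ players with move set $Y$, and give each selected player $i$ two rules $b_i^0,b_i^1$ that ignore her own move. Let $G_t$ be the graph obtained by using the rules $b_i^{t_i}$. Then $\partial_tF(G_t)=0$.*

*Proof.* Let $U=\{0,1,2\}$. Let $\chi:I\to Y^+\otimes(Y^+\otimes U^-)$ be a decision without observations followed by copying its move. Like any element of a tensor product, $F(\chi)(1)$ is a finite sum $\sum_{j=1}^{\delta}a_j\otimes c_j$. Set $\delta(Y)=\delta$, which does not depend on the network.

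Number the selected players $1,\dots,m$. Let $\psi$ consist of an instance of $\chi$ for each of them and a decision for every other player. Its $W$-wires are the first outputs of the instances of $\chi$, so the first hypothesis of Lemma 2 holds.

The diagram $e_t$ receives forecasts $z_1,\dots,z_m$ on the $W$-wires and the moves $v$ on the other forward wires. Through a function and counits, it returns to selected player $i$ the payoff
$$\begin{cases}0&\text{if }v_i\ne z_i,\\1&\text{if }v_i=z_i\text{ and }v_i\notin b_i^{t_i}(v),\\2&\text{if }v_i=z_i\text{ and }v_i\in b_i^{t_i}(v).\end{cases}$$
Every other player receives $1$ for following her rule and $0$ otherwise.

In $d(t,\pi)$ we have $z_i=v_{\pi(i)}$. If $\pi(i)=i$, the forecast follows every deviation of player $i$, so her best responses are $b_i^{t_i}(v)$. If $\pi(i)\ne i$, her unique best response is $v_{\pi(i)}$, whatever $t_i$ is. Thus the second hypothesis holds and $d(t,\mathrm{id})$ denotes $G_t$. ∎

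*Proof of Theorem 2.* Let $G,G'$ be graphs of proper networks that differ only in the rule of one player, whose move set is $Y$. Apply Lemma 3 to $m=\delta(Y)+1$ independent copies, selecting that player in each. By multiplicativity,
$$(F(G)-F(G'))^m=0.$$
Changing the rules one at a time to $b_i(v)=Y_i$ turns any playable graph on $n$ vertices into $K_n$. A finite sum of nilpotents is nilpotent, which proves the first part.

For the second, put $\mu=F(\mathrm{MP})$ and $\nu=F(\mathrm{NY})$. Both $\mathrm{MP}\times\mathrm{MP}$ and $\mathrm{MP}\times\mathrm{NY}$ are disjoint unions of four directed 4-cycles, so $\mu^2=\mu\nu$. By induction this gives $(\nu-\mu)^n=\nu^n-\mu^n$ for $n\ge1$. The left side is eventually zero by the first part. ∎

The isomorphism just used is an instance of the failure of cancellation for directed graphs studied by Lovász [12].

## 6 Clocks and secret sharing

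Let $A'$ be the localisation of $A$ at the multiplicative set of values $F(Z)$, for $Z$ playable. Then $F$ stably separates $G$ and $H$ exactly when $F(G)\neq F(H)$ in $A'$.

Our first step is to let players read their own moves, using matching pennies as a clock.

**Lemma 4.** *The function $F$, regarded as taking values in $A'$, extends to a multiplicative isomorphism invariant $\bar F$ of all graphs, whose values are units. Lemma 3 holds for $\bar F$ with arbitrary networks and rules, and with the same $\delta(Y)$.*

*Proof.* Given a network with graph $G$ on $V$, we build a proper *clocked network*. It has two copies $(i,0),(i,1)$ of each player, whose moves form $v^0,v^1\in V$. It also has two players of matching pennies, with state $c$. The parity $p$ of $c$ changes along every edge of $\mathrm{MP}$. Player $(i,s)$ has the rule $b_i(v^{1-s})$ when $p=1-s$, and the rule $Y_i$ when $p=s$. The bijection
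$$(v^0,v^1,c)\longmapsto(v^p,v^{1-p},c)$$
identifies the resulting graph with $G\times K_{|V|}\times\mathrm{MP}$.

Every graph is the graph of a one-player network, so we may define
$$\bar F(G)=\frac{F(G\times K_{|V|}\times\mathrm{MP})}{F(K_{|V|}\times\mathrm{MP})}.$$
This is a unit, and it equals $F(G)$ when $G$ is playable. It is multiplicative, because multiplying two such fractions gives the fraction for the product graph with an extra factor $F(\mathrm{MP})$ above and below.

Now select $m>\delta(Y)$ players with move set $Y$ and two rules each. Let their $2m$ copies in the clocked network switch rules independently, according to variables $t_{i,s}$. By Lemma 3, the value of $F$ is a multilinear polynomial of degree at most $\delta(Y)$ in these variables. Substituting $t_{i,0}=t_{i,1}=t_i$ and reducing by $t_i^2=t_i$ does not raise the degree. So the coefficient of $t_1\cdots t_m$ is zero. ∎

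Informally, $\bar F$ is a sum of contributions that each inspect the rules of only a few of the selected players. We now hide the direction of a best response by sharing it among more players than that.

**Lemma 5.** *$\bar F(G)$ depends only on the multiset of degrees of $G$.*

*Proof.* Let $G$ and $H$ have the same multiset of degrees. After multiplying both by $K_5$ and relabelling, we may assume that they have a common vertex set $V$ with $|V|\ge5$, and that $|G(v)|=|H(v)|$ for all $v$.

Let $\Gamma$ be the alternating group on $V$. For $\rho\in\Gamma^V$ define the graph $G^\rho(v)=\rho(v)\,G(v)$, and put $h(\rho)=\bar F(G^\rho)$. The group $\Gamma$ is transitive on the subsets of each size, so $H=G^\rho$ for some $\rho$. It suffices to prove that $h$ is constant.

Set $m=\delta(\Gamma)+1$ and take $\rho_1,\dots,\rho_m\in\Gamma^V$. Consider a network of $2m+1$ players with moves
$$y\in V,\qquad g_1,\dots,g_m\in\Gamma,\qquad w_1,\dots,w_m\in\Gamma.$$
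Write $v=g_1\cdots g_m\,y$ and $w_0=1$. With primes marking a successor state, the rules are
$$y'\in w_m^{-1}G(v),\qquad g_i'=w_{i-1}^{-1}\rho_i(v)\,w_i,\qquad w_i'\text{ arbitrary}.$$

Put $\tilde w_i=w_{i-1}^{-1}\rho_i(v)w_i$. The change of coordinates $(y,g,w)\mapsto(v,g,\tilde w)$ is a bijection, since $y$ can be recovered from $v$ and $g$, and the $w_i$ can be recovered successively. The rules for the $g_i$ say that $g'=\tilde w$. Given this, the product telescopes:
$$v'=g_1'\cdots g_m'\,y'=\rho_1(v)\cdots\rho_m(v)\,w_m\,y'.$$
In the new coordinates the edges are therefore given exactly by
$$v'\in G^{\rho_1\cdots\rho_m}(v),\qquad g'=\tilde w,\qquad\tilde w'\text{ arbitrary}.$$
So the graph is isomorphic to $G^{\rho_1\cdots\rho_m}\times Z$, where $Z$ does not depend on the $\rho_i$.

In the original coordinates, $\rho_i$ occurs only in the rule of the player $g_i$. Let that player switch between the rule for $1$ and the rule for $\rho_i$. Applying Lemma 4 and cancelling $\bar F(Z)$ gives
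$$\partial_t\,h(\rho_1^{t_1}\cdots\rho_m^{t_m})=0.$$

Extend $h$ additively to the group ring $\mathbb Z[\Gamma^V]$. Let $\mathfrak a$ be the augmentation ideal, which is additively generated by the elements $1-\rho$. We have shown that $h$ kills every product $(1-\rho_1)\cdots(1-\rho_m)$, and hence all of $\mathfrak a^m$.

The map $\rho\mapsto\rho-1$ is a homomorphism from $\Gamma^V$ to the abelian group $\mathfrak a/\mathfrak a^2$, and its image generates that group. Since $|V|\ge5$, the group $\Gamma^V$ is perfect, so this homomorphism is trivial. Thus $\mathfrak a=\mathfrak a^2=\mathfrak a^m$, and $h(\rho)=h(1)$ for all $\rho$. ∎

This proves the 'only if' direction of Theorem 3.

## 7 A semantics that counts ties

For the other direction we construct semantics in which each wire carries many runs of the circuit at once. Players use these runs to test their deviations. Variables with square zero ensure that no two players use the same run.

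**Proposition 2.** *For every $r\ge0$ there is an invariant linear semantics $F_r$ over $A_r=\mathbb R[\theta_1,\dots,\theta_r]/(\theta_1^2,\dots,\theta_r^2)$ such that*
$$F_r(G)=\sum_{v\in V}\prod_{j=1}^r\bigl(1+\theta_j\log|G(v)|\bigr).\tag{2}$$

*Proof.* Let $\Lambda=\{1,\dots,r\}\times\mathbb N$ be the set of runs. Let $F_r(X^+)$ be the free module with basis $[x]$ for $x\in X^\Lambda$. Let $F_r(X^-)$ be the module of functions $X^\Lambda\to A_r$ that depend on finitely many coordinates. Both constructions take finite products of finite sets to tensor products.

Suppose we are given one lens $(X,S)\to(Y,R)$ for each run, and write $P,C$ for their coordinatewise action. Suppose we are also given a *weight* $\omega:X^\Lambda\times R^\Lambda\to A_r$ that depends on finitely many coordinates. These data define a linear map
$$[x]\otimes\alpha\longmapsto[P(x)]\otimes\bigl(u\mapsto\omega(x,u)\,\alpha(C(x,u))\bigr).$$
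Composing or tensoring two such maps composes or tensors the lenses in each run. It also multiplies the weights, each evaluated at the values on its own wires.

Interpret each function and counit by its lens in every run, with weight $1$. For a decision $\mathcal D_{X,Y,U}$, fix $\eta:\mathbb N\to Y$ that is bijective on $\{0,\dots,|Y|-1\}$. Interpret the decision by a sum of maps of the above form, one for each $\sigma:X\to Y$ and $J\subseteq\{1,\dots,r\}$. In run $(j,n)$, the summand plays $\sigma$ if $j\notin J$ and the constant $\eta(n)$ if $j\in J$. Its weight at $u\in U^\Lambda$ is
$$\prod_{j\in J}\theta_j\log\Bigl(|Y|^{|X|-1}\cdot\bigl|\operatorname*{arg\,max}_{0\le n<|Y|}u_{(j,n)}\bigr|\Bigr).$$

A closed diagram evaluates to a sum of products of weights, indexed by the choices $(\sigma_i,J_i)$ at its decisions. Since $\theta_j^2=0$, only pairwise disjoint $J_i$ contribute. If $j\in J_i$, then decision $i$ is the only one overridden in run $(j,n)$, so it receives the utility $k_i(\eta(n))$. By Lemma 1, the corresponding factor is $\theta_j\log|B_i(\sigma)|$. Each $j$ belongs to one $J_i$ or to none, so the total is
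$$\sum_\sigma\prod_{j=1}^r\Bigl(1+\theta_j\sum_i\log|B_i(\sigma)|\Bigr).$$
This equals (2), which is an isomorphism invariant. ∎

*Proof of Theorem 3.* It remains to separate graphs whose multisets of degrees differ. The constant term of (2) is $|V|$, and the coefficient of $\theta_1\cdots\theta_k$ is $\sum_v(\log|G(v)|)^k$. By Newton's identities, these numbers determine the multiset of degrees when $r\ge|V|$. So the two values differ for large $r$. Every value of $F_r$ has a positive constant term and is therefore a unit, so the separation is stable. ∎

## 8 Finitely generated modules

Assume now that $F$ is invariant and that $F(2^+)$ is generated by $m-1$ elements, where $m\ge2$. We can then apply Lemma 2 to wires inside the payoff computation. This bounds the degree of $\bar F$ as a polynomial in the edges of a graph.

**Lemma 6.** *Let $G$ be a graph on $V$, and let $E_1,\dots,E_m\subseteq V\times V$ be pairwise disjoint sets of non-edges. Let $G_t$ be $G$ with those $E_i$ added for which $t_i=1$. Then $\partial_t\bar F(G_t)=0$.*

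*Proof.* Regard $G$ as a one-player network and form its clocked network, with state $(v^0,v^1,c)$ and parity $p$. Write $a=(v^p,v^{1-p})$. Let $\psi$ consist of the four decisions followed by a function that outputs the state and $m$ bits. The $i$th bit records whether $a\in E_i$. These bits are the $W$-wires, so the first hypothesis of Lemma 2 follows from finite generation.

Let $e_t$ pay the clock players as in matching pennies, and pay $0$ to the player choosing $v^p$. It pays $1$ to the player choosing $v^{1-p}$ if $a$ is an edge of $G$, or if there is an $i$ such that $a\in E_i$, $t_i=1$ and the bit received in position $i$ is $1$. Otherwise it pays her $0$.

When $a\in E_i$, disjointness implies that the bit received in position $i$ is $1$ iff $\pi(i)=i$. Hence $d(t,\pi)$ denotes the graph of the clocked network of $G_{t'}$, where $t'_i=t_i$ if $\pi(i)=i$ and $t'_i=0$ otherwise. Apply Lemma 2 and divide by $F(K_{|V|}\times\mathrm{MP})$. ∎

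*Proof of Theorem 4.* The semantics $F_0$ has rank one on all wires and counts vertices, which gives one direction. For the other, we fix $n$ and show that $\bar F$ is constant on graphs with $n$ vertices.

Let $j=(j_1,\dots,j_n)$ be a vector of positive integers, and choose $N$ with $nN\ge\max_vj_v$. Let $G(j,N)$ be any graph with $n$ classes of $N$ vertices, in which the vertices of class $v$ have degree $j_v$. Put
$$f(j)=\bar F(G(j,N))/\bar F(L_N).$$
By Lemma 5 this does not depend on the graph chosen. Nor does it depend on $N$, because $G(j,N)\times L_{N'}$ has the degrees of $G(j,NN')$. If $G$ has $n$ vertices with degrees $j$, then $f(j)=\bar F(G)$. It therefore suffices to show that $f$ is constant.

First, $f$ is polynomial. Choose $m$ classes, allowing repetitions, and take $N$ large. We can then choose disjoint sets $E_i$ of non-edges, where $E_i$ consists of one pair leaving each vertex of the $i$th chosen class. Lemma 6 says that the corresponding $m$th finite difference of $f$ at $j$ vanishes. Let $\mathcal P_k$ be the $A'$-span of the functions given by integer-valued polynomials in $j$ of total degree at most $k$. Newton's interpolation formula now gives $f\in\mathcal P_{m-1}$.

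Secondly, $f$ is homogeneous. For a positive integer $q$, the graph $G(j,N)\times K_q$ has the degrees of $G(qj,qN)$, so
$$f(qj)=\beta_qf(j),\qquad\text{where }\beta_q=\bar F(K_q)/\bar F(L_q).$$
Theorem 2, applied to the clocked networks of $K_q$ and $L_q$, shows that $\beta_q-1$ is nilpotent.

Let $T_q$ be the operator that substitutes $qj$ for $j$. For $k\ge1$, the operator $T_q-q^k$ maps $\mathcal P_k$ into $\mathcal P_{k-1}$. Applying these operators for $k=m-1,\dots,1$, we find that $c_qf$ is constant, where
$$c_q=\prod_{k=1}^{m-1}(\beta_q-q^k).$$
Modulo nilpotents, $c_q$ is the integer $\ell_q=\prod_{k=1}^{m-1}(1-q^k)$. We have $\ell_2\ne0$. Taking $q=2|\ell_2|$ gives $\ell_q\equiv1\pmod q$, so $\ell_2$ and $\ell_q$ are coprime. Hence $c_2$ and $c_q$ generate the unit ideal of $A'$. As both $c_2f$ and $c_qf$ are constant, so is $f$. ∎

It matters here that $\mathbf{Diag}$ contains decisions with arbitrarily many moves. If every decision has at most $s$ moves, one can replace $\mathbb N$ by $\{0,\dots,s-1\}$ in Proposition 2 and count ties with modules of finite rank.

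## 9 Conclusions and future work

We have determined what traced functors retain of an open game, and which finite closed games can be stably separated by invariant linear semantics. Neither kind of semantics determines whether a pure equilibrium exists. The cause is that a player must distinguish her own move from an equal move made by somebody else, even when her payoff is computed elsewhere in the diagram.

This does not exclude compositional algorithms, but it constrains their form. Our arguments do not apply to lax monoidal functors. Nor do they apply when each player's payoff function is packaged with her decision, as in the reduction of graphical games to Markov random fields [3].

Three questions remain. First, Theorems 3 and 4 use the equality of scalars adopted in [6], which allows bijections of profiles that ignore the division into players. One can ask for the classification when only player-preserving isomorphisms must be respected. Secondly, our forecasts are deterministic. A player facing a random forecast may be unable to avoid the punishment, so mixed strategies need a further idea. Lastly, antisymmetrisation need not vanish in super vector spaces, which give a larger class of partition functions [13]. We have not determined what those see of a game.
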